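# A characterization of Wolfe type symmetric duality for superlinear convex-concave multiobjective programs over arbitrary cones

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric duality assigns to the kernel of a primal program the kernel of a dual program of the same form. We determine the form of every such assignment that is bijective and reverses the order in both directions. The kernels are continuous, cone-convex-concave and of superlinear growth, and any degree of differentiability may be imposed on them. The constraint cones and the ordering cone are arbitrary closed convex cones with nonempty interiors, the ordering cone being pointed. Suppose that there are at least two objectives and that the weighted weak duality inequality holds for every weight. We prove that the assignment is then the classical exchange of the two variables, up to affine substitutions and a biaffine term that can only weaken the dual bound. A structure theorem that does not assume weak duality is also obtained.

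**MSC:** 90C29; 90C46; 49N15; 52A41

**Keywords:** symmetric duality; multiobjective programming; ordering cone; saddle function; order-reversing bijection

## 1 Introduction

A vector kernel $f(x,y)$ gives rise to the Wolfe type program

$$
\begin{aligned}
\text{(P)}\quad &K\text{-minimize}\quad f(x,y)-\big(y^T\nabla_y(\lambda^Tf)(x,y)\big)e\\
&\text{subject to}\quad -\nabla_y(\lambda^Tf)(x,y)\in C_2^+,\quad x\in C_1,\quad y\in C_2 .
\end{aligned}
$$

Here $C_1$, $C_2$ and $K$ are convex cones, $e\in\operatorname{int}K$, and the weight $\lambda\in\operatorname{int}K^+$ satisfies $\lambda^Te=1$. A duality is called symmetric when the dual, written as a minimization problem, has the form of the primal and has the primal as its own dual.

Dorn [1] found such a duality for quadratic programs, and Dantzig *et al.* [2] found one for convex-concave kernels. Bazaraa and Goode [3] admitted cone constraints, and Suneja *et al.* [4] treated objectives ordered by a cone. Higher-order models were given by Chen [5], Agarwal *et al.* [6], and Suneja and Louhan [7]. Debnath *et al.* [8] combined a Wolfe type higher-order model with support functions and three general cones. In all these models the dual kernel comes from one rule: exchange the variables and change the sign. This suggests asking whether any other rule exists. Such a rule might use higher derivatives, conjugates or the geometry of $K$, and might give better bounds.

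The closest results known to us concern scalar convex functions. Artstein-Avidan and Milman [9] proved that the Legendre transform is, up to affine terms, the only order-reversing involution of the closed convex functions on $R^n$. Artstein-Avidan *et al.* [10] treated convex domains, while Iusem *et al.* [11] and Cheng and Luo [12] treated Banach spaces. Rockafellar's correspondence [13] carries the theorem of [9] over to closed scalar saddle functions on the whole space. These arguments rely on pointwise suprema, which need not exist when $K$ is not simplicial.

Here we answer the question for convex-concave kernels of superlinear growth, among invertible order-reversing rules. No continuity or locality of the rule is assumed.

- Theorem 3.1 shows that, at each extreme weight, every such rule is the exchange up to an affine transformation of the perturbed primal problem.
- Theorem 3.2 gives a pointwise formula when $K$ has no half-line as a direct summand, or when the constraint cones are pointed.
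- Theorem 3.3 is the main result. With at least two objectives, and with no further condition on the cones, weighted weak duality for all weights forces the dual kernel to be $-f(Mx,Ny)+\ell(x,y)$. Here $M,N$ are affine bijections and $\ell$ is biaffine with values in $K$. The duality gap always vanishes exactly when $\ell=0$.

The proof recovers extreme weights, points and partial gradients from the order alone, as maximal disjoint pairs of an open ideal and an open filter. Maximal ideal-filter pairs were used for lattices by Urquhart [14], and our openness condition is a variant of Scott openness [15]. Linear relations among extreme rays play a role like the one they have in Noll and Schäffer's theorem on order isomorphisms of cones [16].

## 2 Definitions and preliminaries

The cones $C_1\subseteq R^n$, $C_2\subseteq R^m$ and $K\subseteq R^k$ are closed and convex with nonempty interiors. Only $K$ is assumed pointed. We take $k\ge1$ and allow $n$ or $m$ to be zero. The positive dual cone of $C$ is $C^+$. Fix $e\in\operatorname{int}K$, put
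$$B=\{\lambda\in K^+:\lambda^Te=1\},$$
and let $\Lambda$ be the set of extreme points of this compact convex set. Then $B=\operatorname{conv}\Lambda$, the set $\Lambda$ spans $R^k$, and any two distinct points of $B$ are linearly independent.

For maps into $R^k$, the relation $f\le g$ means that $g-f$ takes its values in $K$. Equivalently, $\lambda^Tf\le\lambda^Tg$ for all $\lambda\in\Lambda$. A map of $(x,y)$ is *biaffine* if it is affine in each variable separately.

**Definition 2.1** A map $f:C_1\times C_2\to R^k$ is *$K$-convex-concave* if $\lambda^Tf$ is convex in $x$ and concave in $y$ for all $\lambda\in B$. It is a *kernel* if it is also continuous and, for each $\lambda\in B$ and each value of the other variable,
$$
\frac{\lambda^Tf(x,y)}{|x|}\to+\infty\ \ (|x|\to\infty),\qquad \frac{\lambda^Tf(x,y)}{|y|}\to-\infty\ \ (|y|\to\infty). \tag{1}
$$
The set of kernels is $\mathcal S(C_1,C_2,K)$. The *exchange* $f^\sharp(y,x)=-f(x,y)$ maps it onto $\mathcal S(C_2,C_1,K)$.

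The limits (1) are uniform when $\lambda\in B$ and the other variable is bounded. Indeed, a strict bound on the difference quotients from $0$ to a sphere persists for nearby parameters, and it extends outside the sphere by convexity or concavity. Hence
$$
P_\lambda f(x,z)=\max_{y\in C_2}\{\lambda^Tf(x,y)-z^Ty\}
$$
is finite, continuous and convex on $C_1\times R^m$. It is nonincreasing in $z$ along $C_2^+$. By the Fenchel-Moreau theorem,
$$
\inf_z\{P_\lambda f(x,z)+z^Ty\}=\begin{cases}\lambda^Tf(x,y),&y\in C_2,\\-\infty,&y\notin C_2.\end{cases} \tag{2}
$$

If both cones are truncated by a ball about $0$, then $\lambda^Tf$ has a saddle point $(\bar x,\bar y)$, and $\lambda^Tf(\bar x,0)\le\lambda^Tf(0,\bar y)$. By (1), these points are bounded independently of the ball and of $\lambda\in B$. For a large ball they are therefore saddle points on $C_1\times C_2$. Thus
$$
\operatorname{val}_\lambda f=\min_{x\in C_1}\max_{y\in C_2}\lambda^Tf=\max_{y\in C_2}\min_{x\in C_1}\lambda^Tf
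$$
is well defined and continuous in $\lambda\in K^+\setminus\{0\}$, and $\operatorname{val}_\lambda f^\sharp=-\operatorname{val}_\lambda f$.

**Definition 2.2** A class $\mathcal A\subseteq\mathcal S(C_1,C_2,K)$ is *admissible* if it is stable under addition of affine maps and contains the restrictions of all $C^\infty$ members of $\mathcal S(R^n,R^m,K)$.

Examples are the class of all kernels and the class of $C^r$ kernels, $1\le r\le\infty$.

**Definition 2.3** A *circuit* is a minimal linearly dependent subset of $\Lambda$. The *blocks* of $\Lambda$ are the classes of the equivalence relation generated by lying in a common circuit.

The spans of the blocks are independent. Otherwise a union of bases, one chosen in each block, would contain a circuit meeting two blocks. So there are finitely many blocks $\Lambda_1,\dots,\Lambda_s$. There are also complementary projections $\pi_1,\dots,\pi_s$ of $R^k$ such that $\pi_j^T\lambda=\lambda$ on $\Lambda_j$ and $\pi_j^T\lambda=0$ on the other blocks.

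The cone $K$ is the direct sum of the cones $K_j=\pi_jK$. The summand $K_j$ is a half-line exactly when $\Lambda_j$ is a single point, and that point then lies in no circuit. The orthant has $k$ blocks, whereas a Lorentz cone with $k\ge3$ has one.

**Definition 2.4** An *ideal* of $\mathcal A$ is a nonempty subset $I$ that contains every member of $\mathcal A$ lying below one of its members, and in which any two members have a common upper bound. It is *open* if the following holds: whenever a decreasing sequence in $\mathcal A$ has a lower bound in $\mathcal A$, and all its lower bounds in $\mathcal A$ lie below one member of $I$, some term of the sequence belongs to $I$. *Filters* and *open filters* are defined by reversing the order.

These notions depend only on the order. The exchange turns each statement about ideals into one about filters. For the rest of this section, $\mathcal A$ is a fixed admissible class.

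Members of $\mathcal S(R^n,R^m,R_+)$ will be called *test kernels*. A function $\Phi$ on $R^{n+m}$ is *superlinear* if $\Phi(\zeta)/|\zeta|\to+\infty$ as $|\zeta|\to\infty$.

**Lemma 2.1**

(i) *The formulas*
$$\hat\varphi(x,z)=\max_{y\in R^m}\{\varphi(x,y)-z^Ty\},\qquad \varphi_\Phi(x,y)=\min_{z\in R^m}\{\Phi(x,z)+z^Ty\}$$
*give mutually inverse increasing bijections between test kernels and finite superlinear convex functions on $R^{n+m}$.*

(ii) *Every test kernel is a uniform limit of $C^\infty$ test kernels.*

(iii) *For every kernel $f$ there are test kernels $\varphi,\psi$ with $\varphi e\le f$ and $f+(|x|+|y|)e\le\psi e$ on $C_1\times C_2$.*

*Proof* (i) The function $\hat\varphi$ is finite and convex. It is superlinear because
$$\hat\varphi(x,z)\ge\kappa|z|+\min_{|y|\le\kappa}\varphi(x,y)\quad\text{for all }\kappa>0.$$
Conversely, $\varphi_\Phi$ is finite and convex-concave, hence continuous. It satisfies $\varphi_\Phi(x,y)\le\max_{|z|\le\kappa}\Phi(x,z)-\kappa|y|$. Also, $\Phi\ge\kappa(|x|+|z|)-c$ gives $\varphi_\Phi\ge\kappa|x|-c$ for $|y|\le\kappa$. So (1) holds. The two maps are inverse by the Fenchel-Moreau theorem.

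(ii) Azagra [17, Theorem 5 of the arXiv version] proved that a finite convex function on $R^d$ tending to $+\infty$ at infinity is a uniform limit of real analytic functions with positive definite Hessians. Let $\Phi$ be such a function within $\varepsilon$ of $\hat\varphi$. Then $|\varphi_\Phi-\varphi|\le\varepsilon$. The minimizer in the definition of $\varphi_\Phi$ solves $\nabla_z\Phi(x,z)=-y$, so $\varphi_\Phi$ is smooth by the implicit function theorem.

(iii) The supremum of $\lambda^Tf(x,y)+|x|+|y|-z^Ty$ over $\lambda\in B$ and $y\in C_2$ is bounded above on bounded subsets of $C_1\times R^m$. It therefore lies below a finite superlinear convex function $\Psi$, which may be taken to depend only on the norm. Take $\psi=\varphi_\Psi$. To obtain $\varphi$, apply this to $f^\sharp$. $\square$

The next lemma replaces the missing lattice operations.

**Lemma 2.2** *Let $\lambda\in\Lambda$, $\zeta_0=(x_0,z_0)\in\operatorname{int}C_1\times R^m$ and $a\in R$. Let $f_1,f_2$ be $K$-convex-concave maps, possibly discontinuous, each lying between two kernels. Suppose that*
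$$\sup_{y\in C_2}\{\lambda^Tf_i(x_0,y)-z_0^Ty\}<a,\qquad i=1,2.$$
*Then some $g\in\mathcal A$ satisfies $g\ge f_1$, $g\ge f_2$ and $P_\lambda g(\zeta_0)<a$.*

*Proof* For $\mu\in B$ and $\zeta=(x,z)\in C_1\times R^m$, put
$$\chi(\mu,\zeta)=\max_i\sup_{y\in C_2}\{\mu^Tf_i(x,y)-z^Ty\}.$$
Choose $\varepsilon>0$ with $\chi(\lambda,\zeta_0)<a-3\varepsilon$. At $\zeta_0$, the bounding kernels confine the supremum to a compact set independent of $\mu$, on which $f_i(x_0,\cdot)$ is bounded. So $\chi(\cdot,\zeta_0)$ is continuous, and $\sup_{\mu\in O}\chi(\mu,\zeta_0)<a-3\varepsilon$ for some relatively open neighborhood $O$ of $\lambda$ in $B$.

By Lemma 2.1, there is a finite superlinear convex $\Psi$ with $\chi(\mu,\cdot)\le\Psi$ for all $\mu\in B$. The function $\sup_{\mu\in O}\chi(\mu,\cdot)$ is finite and convex, hence continuous at the interior point $\zeta_0$. For large $t>0$ it therefore lies below
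$$\Phi(\zeta)=a-3\varepsilon+\Psi(\zeta)-\Psi(\zeta_0)+t|\zeta-\zeta_0|.$$
Also, $\Psi\le\Phi+\kappa$ for some constant $\kappa\ge0$.

Consider the compact convex hull of $(B\times\{0\})\cup((B\setminus O)\times\{\kappa\})$. Since $\lambda$ is extreme, its only point over $\lambda$ is $(\lambda,0)$. Its upper boundary is an upper semicontinuous concave function on $B$, and so is the infimum of its affine majorants. Every affine function on $B$ has the form $\mu\mapsto\mu^Tc$. Hence there is $c\in R^k$ with
$$\mu^Tc\ge0\ \text{ on }B,\qquad \mu^Tc\ge\kappa\ \text{ on }B\setminus O,\qquad \lambda^Tc<\varepsilon .$$

Now $\chi(\mu,\cdot)\le\Phi+\mu^Tc$ for every $\mu\in B$, which says that $f_i\le\varphi_\Phi e+c$. Choose a smooth test kernel $\varphi$ between $\varphi_\Phi$ and $\varphi_\Phi+\varepsilon$, and put $g=\varphi e+c$. Then $P_\lambda g(\zeta_0)\le\Phi(\zeta_0)+2\varepsilon<a$. $\square$

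Put
$$\Omega=\operatorname{int}C_1\times R^m\times R,\qquad \Omega^\sharp=\operatorname{int}C_2\times R^n\times R,\qquad \Gamma=\{0\}\times C_2^+\times R_+ .$$
The cone $\Gamma$ is pointed. For $\lambda\in\Lambda$, $p=(x,z,a)\in\Omega$ and $q=(y,w,b)\in\Omega^\sharp$, define
$$
I_\lambda(p)=\{f\in\mathcal A:P_\lambda f(x,z)<a\},\qquad J_\lambda(q)=\{f\in\mathcal A:P_\lambda f^\sharp(y,w)<b\},
$$
$$\langle p,q\rangle=a+b+z^Ty+w^Tx .$$

**Lemma 2.3** *Let $\lambda,\mu\in\Lambda$.*

(i) *$I_\lambda(p)$ is an open ideal and $J_\lambda(q)$ is an open filter.*

(ii) *$I_\lambda(p)\cap J_\mu(q)=\emptyset$ if and only if $\lambda=\mu$ and $\langle p,q\rangle\le0$.*

(iii) *$I_\lambda(p_1)\cap I_\lambda(p_2)\subseteq I_\mu(p)$ if and only if $\lambda=\mu$ and $p\in[p_1,p_2]+\Gamma$.*

*Proof* (i) By Lemma 2.2, $I_\lambda(p)$ is an ideal. By exchange, $J_\lambda(q)$ is a filter, and it suffices to prove that this filter is open.

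Let $f_j$ be an increasing sequence that is bounded above in $\mathcal A$, and let all its upper bounds lie above some $g\in J_\lambda(q)$. Its pointwise limit $f$ is $K$-convex-concave and lies between two kernels. Suppose that no $f_j$ belongs to $J_\lambda(q)$. The sets
$$\{u\in C_1:\lambda^Tf_j(u,y)+w^Tu\le-b\}$$
are then nonempty, compact and decreasing. At a common point $u$ we have $\lambda^Tf(u,y)<\lambda^Tg(u,y)$. Since $\lambda^Tf(\cdot,y)$ is finite and convex and $g$ is continuous, we may move $u$ slightly along a segment into $\operatorname{int}C_1$ and keep this inequality.

Let $z_0$ be a supergradient of $\lambda^Tf(u,\cdot)$ at the interior point $y$. Apply Lemma 2.2 at $(u,z_0)$ with the bound $\lambda^Tg(u,y)-z_0^Ty$. It gives $\tilde g\in\mathcal A$ with $\tilde g\ge f$ and $\lambda^T\tilde g(u,y)<\lambda^Tg(u,y)$. This upper bound does not lie above $g$, a contradiction.

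(ii) If $\lambda\ne\mu$, adding a constant vector shifts $\lambda^Tf$ and $\mu^Tf$ independently, so the two sets meet. Let $\lambda=\mu$. A common member satisfies
$$-b-w^Tx<\lambda^Tf(x,y)<a+z^Ty,$$
so $\langle p,q\rangle>0$. Conversely, for $\delta>0$ the kernel
$$
(u,v)\mapsto\big(\delta-b-w^Tu+\delta|u|^2-|v-y|^2/\delta\big)e \tag{3}
$$
lies in $J_\lambda(q)$. It lies in $I_\lambda(p)$ as soon as $\delta(1+|x|^2+|z|^2/4)<\langle p,q\rangle$.

(iii) Sufficiency follows from the convexity and monotonicity of $P_\lambda f$. Adding constant vectors shows that $\lambda=\mu$ is necessary.

Suppose that $p\notin[p_1,p_2]+\Gamma$. Strict separation gives a linear functional $(w,y,t)\in R^n\times C_2\times R_+$ that is smaller at $p$ than at both $p_i$. After a small perturbation and a rescaling, $y\in\operatorname{int}C_2$ and $t=1$. So some $q\in\Omega^\sharp$ satisfies $\langle p,q\rangle\le0<\langle p_i,q\rangle$ for $i=1,2$. For small $\delta$, the kernel (3) lies in both $I_\lambda(p_i)$, but by (ii) it does not lie in $I_\lambda(p)$. $\square$

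Call $(I_\lambda(p),J_\lambda(q))$ a *contact pair* if $\langle p,q\rangle=0$.

**Lemma 2.4** *Order by inclusion the pairs $(I,J)$ consisting of an open ideal and a disjoint open filter. The maximal pairs are exactly the contact pairs.*

*Proof* Let $(I,J)$ be such a pair. For $\mu\in B$ put
$$G(\mu,x,y)=\sup_{g\in I}\mu^Tg(x,y),\qquad H(\mu,x,y)=\inf_{f\in J}\mu^Tf(x,y).$$

*Step 1: consequences of openness.* We claim the following.

(a) If $g\in I$, then $g+\varepsilon e\in I$ for some $\varepsilon>0$.

(b) For each $f\in\mathcal A$, some $g\in I$ satisfies $f\le g$ outside a compact set.

(c) $G(\mu,x,y)=+\infty$ whenever $x$ is a boundary point of $C_1$.

For (a), use the sequence $g+e/j$.

For the other claims, fix a test kernel $\varphi$ such that $\varphi e$ lies below a member of $I$. Suppose that test kernels $\varphi_j\ge\varphi$ decrease on $C_1\times C_2$ and converge to $\varphi$ on $\operatorname{int}C_1\times C_2$. Choose smooth test kernels $\psi_j$ with
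$$\varphi_j+2^{-j}\le\psi_j\le\varphi_j+2^{1-j}.$$
The sequence $\psi_je$ decreases and has a lower bound in $\mathcal A$. By continuity, all its lower bounds lie below $\varphi e$. Hence, for some $j$, a member of $I$ lies above $\varphi_je$.

For (b), take $\psi$ from Lemma 2.1(iii) and define $\varphi_j$ by $\hat\varphi_j=\max\{\hat\varphi,\hat\psi-j\}$. These kernels decrease to $\varphi$, and $\varphi_je\ge f$ wherever $|x|+|y|\ge j$.

For (c), choose $\nu\in C_1^+\setminus\{0\}$ orthogonal to the given boundary point. Take $\varphi_j=\varphi+\max\{t-j\nu^Tx,0\}$, where $t>0$ is arbitrary.

The exchanged statements hold for $J$. In particular, $H=-\infty$ whenever $y$ is a boundary point of $C_2$.

*Step 2: a point where $G\le H$.* Fix $f_0\in J$, and choose $g_0\in I$ with $f_0\le g_0$ outside a compact set $Z\subseteq C_1\times C_2$. Let $f\in J$ and $g\in I$ satisfy $f\le f_0$ and $g\ge g_0$. Since $I$ and $J$ are disjoint, $f\not\le g$. Therefore the compact set
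$$\{(\mu,x,y)\in B\times Z:\mu^Tg(x,y)\le\mu^Tf(x,y)\}$$
is nonempty. By directedness, these sets have the finite intersection property. At a common point $(\mu,x,y)$ we have $G\le H$.

As a function of $\mu$, the difference $G-H$ is the limit of an increasing net of linear functions. It therefore respects convex combinations with positive coefficients. So $G\le H$ also holds at $(\lambda,x,y)$ for some $\lambda\in\Lambda$. Both values are finite there. By Step 1, $x\in\operatorname{int}C_1$ and $y\in\operatorname{int}C_2$.

*Step 3: a contact pair containing $(I,J)$.* The function $G(\lambda,x,\cdot)$ is concave, being a directed supremum of concave functions. It never equals $-\infty$ and is finite at an interior point, so it is finite on $C_2$. Let $z$ be a supergradient at $y$. Similarly, let $-w$ be a subgradient of $H(\lambda,\cdot,y)$ at $x$. With $t=G(\lambda,x,y)$, put
$$p=(x,z,t-z^Ty),\qquad q=(y,w,-t-w^Tx).$$
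Then $\langle p,q\rangle=0$, $I\subseteq I_\lambda(p)$ and $J\subseteq J_\lambda(q)$. The required strict inequalities come from (a) and its exchanged form.

*Step 4: maximality.* Suppose that the contact pair given by $(\lambda,p,q)$ is contained in the one given by $(\tilde\lambda,\tilde p,\tilde q)$. By Lemma 2.3(iii) and its exchanged form, the two pairs have the same $\lambda,x,y$, and
$$\tilde a\ge a,\qquad \tilde b\ge b,\qquad \tilde z-z\in C_2^+,\qquad \tilde w-w\in C_1^+.$$
Subtracting the contact equations gives
$$0=(\tilde a-a)+(\tilde b-b)+(\tilde z-z)^Ty+(\tilde w-w)^Tx .$$
All four terms are nonnegative, and $x,y$ are interior points. Hence the pairs coincide. Together with Step 3 and Lemma 2.3, this proves the lemma. $\square$

## 3 Problem formulation

From now on $n\ge1$. Let $f_0$ be a $C^1$ kernel, and let $D\subseteq R^n$ and $E\subseteq R^m$ be nonempty compact convex sets with support functions $S(\cdot|D)$ and $S(\cdot|E)$. For a weight $\lambda\in B\cap\operatorname{int}K^+$, the Wolfe type pair is

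$$
\begin{aligned}
\text{(WP)}\quad &K\text{-minimize}\quad f_0(x,y)+\big(S(x|D)-y^T\nabla_y(\lambda^Tf_0)(x,y)\big)e\\
&\text{subject to}\quad z-\nabla_y(\lambda^Tf_0)(x,y)\in C_2^+,\quad (x,y)\in C_1\times C_2,\quad z\in E,\\[4pt]
\text{(WD)}\quad &K\text{-maximize}\quad f_0(u,v)-\big(S(v|E)+u^T\nabla_x(\lambda^Tf_0)(u,v)\big)e\\
&\text{subject to}\quad w+\nabla_x(\lambda^Tf_0)(u,v)\in C_1^+,\quad (u,v)\in C_1\times C_2,\quad w\in D.
\end{aligned}
$$

This is the pair of [8] with zero higher-order terms and with both variables confined to their cones.

Put $f=f_0+S(x|D)e-S(y|E)e$. Kernels of this form make up an admissible class. By concavity, the $\lambda$-weighted objective of (WP) at a feasible point is at least $\max_{v\in C_2}\lambda^Tf(x,v)$. The optimality conditions at a maximizer give a feasible point where equality holds. So the weighted optimal value of (WP) is $\operatorname{val}_\lambda f$.

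Program (WD) maximizes the negative of the primal objective formed from $f^\sharp$. We now allow an arbitrary monotone invertible rule in place of $\sharp$.

**Definition 3.1** Let $\mathcal A\subseteq\mathcal S(C_1,C_2,K)$ and $\mathcal B\subseteq\mathcal S(C_2',C_1',K')$ be admissible, where $C_1'\subseteq R^{n'}$, $C_2'\subseteq R^{m'}$ and $K'\subseteq R^{k'}$ are any cones as in Section 2. A *duality* is a bijection $T:\mathcal A\to\mathcal B$ such that
$$f\le g\iff Tf\ge Tg.$$
When $K'=K$, we say that $T$ satisfies *weighted weak duality* if
$$
\operatorname{val}_\lambda f\ge-\operatorname{val}_\lambda Tf\qquad\text{for all }f\in\mathcal A,\ \lambda\in\operatorname{int}K^+. \tag{4}
$$

**Remark 3.1** The dual program maximizes the negative of the objective formed from $Tf$. Bijectivity means that the primal can be recovered from its dual. By (2), order reversal means that the perturbed primal objectives $P_\lambda f$ all increase exactly when the perturbed dual objectives $-P_\lambda Tf$ all increase. Inequality (4) compares weighted objectives with a common weight, as in the proof of weak duality in [8]. The exchange is a duality and satisfies (4) with equality.

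We shall use the following local form of the fundamental theorem of projective geometry [10, Section 2]. Let $d\ge2$. An injective map from a nonempty open convex subset of $R^d$ into $R^d$ that maps segments onto segments has the form $p\mapsto U(p)/\alpha(p)$. Here $U$ is an affine map and $\alpha$ is an affine function that is positive on the domain.

**Theorem 3.1** (Structure of a duality) *Let $T$ be a duality. Then $n+m=n'+m'$, and there is a linear bijection $L:R^k\to R^{k'}$ with $L(K)=K'$ such that the map*
$$Vf=L^{-1}(Tf)^\sharp$$
*has the following property. For each $\lambda\in\Lambda$ there are an affine bijection $A_\lambda:R^{n'+m'}\to R^{n+m}$ and an affine function $\beta_\lambda$ with*
$$
P_\lambda(Vf)=(P_\lambda f)\circ A_\lambda+\beta_\lambda\qquad\text{for all }f\in\mathcal A. \tag{5}
$$
*The map $A_\lambda$ takes $C_1'\times R^{m'}$ onto $C_1\times R^m$. Its linear part $A_\lambda^0$ takes $\{0\}\times(C_2')^+$ onto $\{0\}\times C_2^+$.*

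*Proof* The map $\Theta f=(Tf)^\sharp$ is an order isomorphism of $\mathcal A$ onto an admissible class $\mathcal A'\subseteq\mathcal S(C_1',C_2',K')$. Primes will denote the objects attached to $\mathcal A'$.

*Step 1: induced maps.* By Lemma 2.4, $\Theta$ maps the contact pairs bijectively onto the contact pairs. Each $I_\lambda(p)$ and each $J_\lambda(q)$ occurs in a contact pair, and determines its parameters by Lemma 2.3(iii). By Lemma 2.3(ii), two of these ideals have the same weight exactly when both are disjoint from one of these filters.

Hence there is a bijection $\sigma:\Lambda\to\Lambda'$, and for each $\lambda$ there are bijections $\tau:\Omega\to\Omega'$ and $\tau^\sharp:\Omega^\sharp\to(\Omega^\sharp)'$, such that
$$\Theta I_\lambda(p)=I'_{\sigma\lambda}(\tau p),\qquad \Theta J_\lambda(q)=J'_{\sigma\lambda}(\tau^\sharp q).$$
The numbers $\langle p,q\rangle$ and $\langle\tau p,\tau^\sharp q\rangle$ have the same sign. Indeed, positivity means that the ideal and the filter meet, and vanishing means that they form a maximal pair.

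The sets $\{p:\langle p,q\rangle>0\}$ and $\{p:\langle p,q\rangle<0\}$ generate the topology of $\Omega$, because their normals $(w,y,1)$ span $R^{n+m+1}$ and $b$ is arbitrary. So $\tau$ is a homeomorphism. By invariance of domain, $n+m=n'+m'$.

*Step 2: $\tau$ is affine.* By Lemma 2.3(iii), $\tau$ is an isomorphism for the orders defined by $\Gamma$ and $\Gamma'$, and it maps $[p_1,p_2]+\Gamma$ onto $[\tau p_1,\tau p_2]+\Gamma'$.

If $p_1,p_2$ have different $x$-components, they are incomparable, and so are their images. The two segments are then the sets of minimal points of these two sums, so $\tau[p_1,p_2]=[\tau p_1,\tau p_2]$. Since $n\ge1$, continuity extends this equality to all pairs.

Thus $\tau=U/\alpha$ as above. Positivity on $\Omega$ gives $\alpha=\alpha_0+\alpha_1^Tx$ with $\alpha_0\ge0$ and $\alpha_1\in C_1^+$.

Suppose that $\alpha_0=0$. Given $a\in R$, choose $f\in\mathcal A$ with $P_\lambda f(0,0)<a$, and points $p_j=(x_j,0,a)\in\Omega$ with $x_j\to0$. Then $f\in I_\lambda(p_j)$ for large $j$. Write $\tau p_j=(x_j',z_j',a_j')$. For each $y'\in C_2'$ and $\kappa\ge0$, condition (1) gives a constant $c$ with
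$$a_j'+(z_j')^Ty'\ge(\sigma\lambda)^T\Theta f(x_j',y')\ge\kappa|x_j'|-c .$$
Multiply by $\alpha(p_j)\to0$. The vector $U(0,0,a)=(x',z',a')$ then satisfies $a'+(z')^Ty'\ge\kappa|x'|$ for all such $y'$ and $\kappa$. It therefore belongs to $\Gamma'$, for every $a$. Since $\Gamma'$ contains no line, $U$ is independent of $a$. This contradicts the injectivity of $\tau$.

Hence $\alpha_0>0$, and $\tau$ is bounded on bounded subsets of $\Omega$. The same holds for $\tau^{-1}$, which also maps segments onto segments. If $\alpha_1\ne0$, then $\tau$ maps the unbounded ray $\{(tx,0,0):t\ge1\}$, with $x\in\operatorname{int}C_1$, onto a bounded set. This is impossible, so $\tau$ is affine.

*Step 3: the last coordinate.* The linear part of $\tau$ maps $\Gamma$ onto $\Gamma'$. It therefore sends $(0,0,1)$ to a vector $(0,z',\gamma)$ on an extreme ray of $\Gamma'$, so $z'=0$ or $\gamma=0$.

Suppose that $\gamma=0$. Fix $p\in\Omega$ and write $\tau p=(x_0',z_0',a_0')$. Every $f\in\mathcal A$ belongs to $I_\lambda(p+(0,0,t))$ for large $t$. So every $g\in\mathcal A'$ satisfies $(\sigma\lambda)^Tg(x_0',0)<a_0'$, which is false since constants may be added to $g$.

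Therefore $\tau(\zeta,a)=(\tilde A\zeta,\gamma_\lambda a+\tilde\beta(\zeta))$, where $\gamma_\lambda>0$ and $\tilde A,\tilde\beta$ are affine. The definition of $\tau$ gives
$$
P_{\sigma\lambda}(\Theta f)(\tilde A\zeta)=\gamma_\lambda P_\lambda f(\zeta)+\tilde\beta(\zeta). \tag{6}
$$
By continuity, this holds on all of $C_1\times R^m$.

*Step 4: the map $L$.* By (2) and (6),
$$(\sigma\lambda)^T\big(\Theta(f+c)-\Theta f\big)=\gamma_\lambda\lambda^Tc\qquad(c\in R^k,\ \lambda\in\Lambda).$$
Since $\Lambda'$ spans $R^{k'}$, we get $\Theta(f+c)=\Theta f+Lc$, where $L$ is linear and $L^T\sigma\lambda=\gamma_\lambda\lambda$. Thus $Lc\in K'$ if and only if $c\in K$, and $L$ is injective. Solving (6) for $P_\lambda f$ and repeating the argument gives $k'\le k$, so $L$ is bijective.

Finally, $\lambda^TVf=\gamma_\lambda^{-1}(\sigma\lambda)^T\Theta f$. So (6) becomes (5) with $A_\lambda(x,z)=\tilde A^{-1}(x,\gamma_\lambda z)$. The assertions about the cones follow because $\tau$ maps $\Omega$ onto $\Omega'$ and its linear part maps $\Gamma$ onto $\Gamma'$. $\square$

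We keep this notation. Call $\lambda\in\Lambda$ *regular* if $A_\lambda^0$ maps $\{0\}\times R^{m'}$ onto $\{0\}\times R^m$. Since $V(\mathcal A)$ is admissible, there is $f_*\in\mathcal A$ with
$$Vf_*=(|x|^4-|y|^4)e .$$

**Lemma 3.1** *Let $\lambda\in\Lambda$.*

(i) *If $\lambda$ is regular, there are affine bijections $M_\lambda:C_1'\to C_1$ and $N_\lambda:C_2'\to C_2$, and a biaffine function $\ell_\lambda$, such that*
$$
\lambda^TVf(x,y)=\lambda^Tf(M_\lambda x,N_\lambda y)-\ell_\lambda(x,y)\qquad(f\in\mathcal A). \tag{7}
$$

(ii) *Let $\rho(x,y)=w^Tx+z_0^Ty$ on $C_1\times C_2$. Define vectors of $R^{n'}\times R^{m'}$ by*
$$\eta=(\eta_1,\eta_2)=(A_\lambda^0)^{-1}(0,z_0),\qquad \theta=(\theta_1,\theta_2)=(A_\lambda^0)^T(w,0).$$
*There is a constant $\theta_0$ such that, for all $f\in\mathcal A$ and $c\in R^k$, with $t=\lambda^Tc$,*
$$
\lambda^TV(f+\rho c)(x,y)=\lambda^TVf(x-t\eta_1,y+t\theta_2)+t(\theta_1^Tx+\eta_2^Ty+\theta_0)+t^2\eta_2^T\theta_2 . \tag{8}
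$$
*The weight $\lambda$ is regular if and only if $\eta_1=0$ for all $z_0$ and $\theta_2=0$ for all $w$.*

*Proof* (i) By regularity, $A_\lambda(x,z)=(M_\lambda x,Qz+r(x))$, where $Q$ is linear and invertible, $r$ is affine, and $M_\lambda$ is an affine bijection of $C_1'$ onto $C_1$. Write $\beta_\lambda=\beta_1(x)+\beta_2^Tz$ and put $N_\lambda y=Q^{-T}(y+\beta_2)$. Substitution in (5) gives
$$\inf_z\{P_\lambda Vf(x,z)+z^Ty\}=\inf_z\{P_\lambda f(M_\lambda x,z)+z^TN_\lambda y\}-r(x)^TN_\lambda y+\beta_1(x).$$
By (2), $y\in C_2'$ if and only if $N_\lambda y\in C_2$, and (7) follows.

(ii) We have $P_\lambda(f+\rho c)(x,z)=P_\lambda f(x,z-tz_0)+tw^Tx$. So (5) yields
$$P_\lambda V(f+\rho c)(\zeta)=P_\lambda Vf(\zeta-t\eta)+t(\theta^T\zeta+\theta_0)$$
for a constant $\theta_0$. The point $\zeta-t\eta$ stays in $C_1'\times R^{m'}$, because its image under $A_\lambda$ stays in $C_1\times R^m$. Applying (2) gives (8); the finiteness of the left side shows that $y+t\theta_2\in C_2'$. The last two conditions are the two inclusions that make up regularity. $\square$

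**Theorem 3.2** (Pointwise form) *Suppose that at least one of the following holds:*

(I) *no summand $K_j$ of $K$ is a half-line;*

(II) *$C_1$ and $C_1'$ are pointed;*

(III) *$C_2$ and $C_2'$ are pointed.*

*Then every duality has the form*
$$
Tf(y,x)=-L\sum_{j=1}^s\pi_jf(M_jx,N_jy)+\ell(x,y). \tag{9}
$$
*Here $L$ is a linear bijection with $L(K)=K'$, the maps $M_j:C_1'\to C_1$ and $N_j:C_2'\to C_2$ are affine bijections, and $\ell$ is biaffine. None of these depends on $f$. Conversely, every such formula defines a duality from $\mathcal S(C_1,C_2,K)$ onto $\mathcal S(C_2',C_1',K')$.*

*Proof* Let $\{\lambda_1,\dots,\lambda_r\}$ be a circuit, with relation $\sum_i\alpha_i\lambda_i=0$. Then $r\ge3$, every $\alpha_i$ is nonzero, and the relation is unique up to a factor.

Suppose that $\lambda_1$ is not regular. Taking $w=0$ or $z_0=0$, choose $\rho$ so that exactly one of $\eta_1,\theta_2$ is nonzero. By (8), $\lambda_1^TV(f_*+\rho c)(0,0)$ is a polynomial $\omega(\lambda_1^Tc)$ of degree four.

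For $j=2,3$, choose $c_j\in R^k$ with $\lambda_1^Tc_j=1$ and $\lambda_i^Tc_j=0$ for $i\ne1,j$. Consider the identity
$$\sum_i\alpha_i\lambda_i^TV\big(f_*+\rho\,(tc_2+t'c_3)\big)(0,0)=0 .$$
By (8), its second term depends only on $t$, its third only on $t'$, and the later terms are constant. So $\omega(t+t')$ is a function of $t$ plus a function of $t'$. This is impossible for a polynomial of degree four. Hence all members of a circuit are regular.

Now subtract (7) for $f$ from (7) for $f+\rho c$, with $\rho$ and $c$ arbitrary, and use the circuit relation. This gives
$$\sum_i\alpha_i\,\rho(M_{\lambda_i}x,N_{\lambda_i}y)\,\lambda_i=0 .$$
By uniqueness of the relation, $\rho(M_{\lambda_i}x,N_{\lambda_i}y)$ does not depend on $i$. So $(M_\lambda,N_\lambda)$ is constant on each circuit, and therefore on each block with more than one point.

Each hypothesis makes all weights in $\Lambda$ regular. Under (I), each of them lies in a circuit. Under (II), the subspaces $\{0\}\times R^{m'}$ and $\{0\}\times R^m$ are the lineality spaces of $C_1'\times R^{m'}$ and $C_1\times R^m$. Under (III), they are the spans of $\{0\}\times(C_2')^+$ and $\{0\}\times C_2^+$. In the last two cases regularity follows from Theorem 3.1.

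Let $(M_j,N_j)$ be the pair belonging to $\Lambda_j$. By (7), the map $\sum_j\pi_jf(M_jx,N_jy)-Vf(x,y)$ has $\lambda$-component $\ell_\lambda$ for every $\lambda\in\Lambda$. It is therefore biaffine and independent of $f$, which proves (9).

For the converse, both the order and the conditions of Definition 2.1 can be tested on extreme weights. On each of them (9) acts by an invertible affine substitution, a positive factor and a biaffine term, together with the exchange. The inverse map has the same form. $\square$

The final theorem needs none of the hypotheses (I)–(III).

**Theorem 3.3** (Uniqueness of symmetric duality) *Let $k\ge2$ and $K'=K$. A duality $T$ satisfies weighted weak duality if and only if*
$$
Tf(y,x)=-f(Mx,Ny)+\ell(x,y)\qquad\text{for all }f\in\mathcal A, \tag{10}
$$
*where $M:C_1'\to C_1$ and $N:C_2'\to C_2$ are affine bijections and $\ell:C_1'\times C_2'\to K$ is biaffine. Equality holds in (4) for all $f$ and $\lambda$ if and only if $\ell=0$.*

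*Proof* Formula (10) implies (4), with equality when $\ell=0$, because values are monotone and invariant under the substitutions.

Conversely, assume (4), that is, $\operatorname{val}_\lambda(LVf)\le\operatorname{val}_\lambda f$. Replacing $f$ by $f+c$ adds $\lambda^TLc$ on the left and $\lambda^Tc$ on the right. Since $c$ is arbitrary, $L^T\lambda=\lambda$ on $\operatorname{int}K^+$, so $L$ is the identity. By continuity in the weight,
$$
\operatorname{val}_\nu Vf\le\operatorname{val}_\nu f\qquad(f\in\mathcal A,\ \nu\in K^+\setminus\{0\}). \tag{11}
$$
For $x_0\in C_1$ and $j\ge1$, put $f_j=(j|x-x_0|^2-|y|^2)e$. All weighted values of $f_j$ are zero.

*Step 1: $m'\le m$.* Suppose otherwise, so that $n'<n$. Fix $\lambda\in\Lambda$. The $R^n$-components of the points $A_\lambda(x,0)$ lie in a proper affine subspace. Choose $x_0\in C_1$ at distance $\delta>0$ from it. By (5),
$$\operatorname{val}_\lambda Vf_j=\min_xP_\lambda Vf_j(x,0)\ge\operatorname{val}_\lambda Vf_1+(j-1)\delta^2 .$$
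This contradicts (11) for large $j$.

*Step 2: every $\lambda\in\Lambda$ is regular.* Since $k\ge2$, there is $\mu\in\Lambda\setminus\{\lambda\}$. Take $\rho=z_0^Ty$, and let $\eta_1$ and $\tilde\eta_1$ be the vectors of Lemma 3.1(ii) for $\lambda$ and $\mu$.

Suppose that $\eta_1\ne0$. Choose $a\in\{1,2\}$ with $\eta_1+a\tilde\eta_1\ne0$, and choose $c$ with $\lambda^Tc=1$ and $\mu^Tc=-a$. Put $\nu=a\lambda+\mu$. Then $\nu^Tc=0$, so $\operatorname{val}_\nu(f_*+t\rho c)$ does not depend on $t$. On the other hand, (8) gives a constant $\kappa$ with
$$\nu^TV(f_*+t\rho c)(x,0)=a|x-t\eta_1|^4+|x+at\tilde\eta_1|^4+\kappa t .$$
It follows that
$$\operatorname{val}_\nu V(f_*+t\rho c)\ge\frac{t^4}{16}|\eta_1+a\tilde\eta_1|^4+\kappa t\to+\infty\qquad(t\to\infty),$$
contrary to (11).

Hence $\eta_1=0$ for every $z_0$, so $(A_\lambda^0)^{-1}$ maps $\{0\}\times R^m$ into $\{0\}\times R^{m'}$. By Step 1 it maps onto this subspace. Thus $\lambda$ is regular and (7) holds.

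*Step 3: the substitutions agree.* Let $\lambda\ne\mu$ belong to $\Lambda$, and put $\nu=\lambda+\mu$. For any $x_0\in C_1$,
$$\nu^TVf_j=\nu^TVf_1+(j-1)\big(|M_\lambda x-x_0|^2+|M_\mu x-x_0|^2\big).$$
By (11), the minimum of the bracket over $C_1'$ is zero. So $M_\lambda^{-1}x_0=M_\mu^{-1}x_0$ for every $x_0\in C_1$, and $M_\lambda=M_\mu$.

Next take $\rho=z_0^Ty$, and choose $c$ with $\lambda^Tc=1$ and $\mu^Tc=-1$. For $f\in\mathcal A$, $y\in C_2'$ and $t\in R$, relations (7) and (11) give
$$\min_x\nu^TVf(x,y)+t\,z_0^T(N_\lambda y-N_\mu y)\le\operatorname{val}_\nu V(f+t\rho c)\le\operatorname{val}_\nu f .$$
Since $t$ and $z_0$ are arbitrary, $N_\lambda=N_\mu$. Consequently $Vf(x,y)=f(Mx,Ny)-\ell(x,y)$, where $\ell$ is biaffine and independent of $f$.

*Step 4: the sign of $\ell$.* Fix $(x_0,y_0)\in C_1'\times C_2'$ and $\lambda\in B$. The kernels
$$g_j=j\big(|x-Mx_0|^2-|y-Ny_0|^2\big)e$$
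have value zero, while
$$\min_x\{j|Mx-Mx_0|^2-\lambda^T\ell(x,y_0)\}\le\operatorname{val}_\lambda Vg_j\le\max_y\{-j|Ny-Ny_0|^2-\lambda^T\ell(x_0,y)\}.$$
Both bounds tend to $-\lambda^T\ell(x_0,y_0)$. So (11) gives $\ell(x_0,y_0)\in K$. If equality always holds in (4), the same limit gives $\ell(x_0,y_0)=0$. $\square$

**Example 3.1** Let $C_1=R\times C_1^\circ$ and $C_2=R\times C_2^\circ$, and write $x=(s,x^\circ)$ and $y=(t,y^\circ)$. For a scalar kernel $\varphi$, put
$$W\varphi(x,y)=\min_{r\in R}\max_{v\in R}\{\varphi((s-r,x^\circ),(v,y^\circ))+r(t-v)\}.$$
By the estimates of Lemma 2.1(i), conjugation in the free coordinate of $y$ is an order isomorphism of $\mathcal S(C_1,C_2,R_+)$ onto $\mathcal S(C_1\times R,C_2^\circ,R_+)$. The map $W$ is this conjugation, followed by a shear and by the inverse conjugation. So $W$ is an order automorphism.

For $\varphi_a=as^2-t^2+|x^\circ|^2-|y^\circ|^2$ with $a>0$, we get
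$$W\varphi_a(0,(t,0))=-\frac{t^2}{4a+1}.$$
Hence $W$ does not depend affinely on $\varphi$.

If $K$ has a half-line summand, apply $W$ to that coordinate and then apply the exchange. The result is a duality that is not of the form (9). Thus, for the full classes with $(C_1',C_2',K')=(C_1,C_2,K)$, all dualities have the form (9) exactly when one of (I)–(III) holds.

Moreover, $\max_tW\varphi=\max_t\varphi$, so $W$ preserves values. Hence Theorem 3.3 fails for $k=1$.

**Example 3.2** Let $C_1=R^n$, $m=0$ and $K=R^2_+$. With $*$ denoting the convex conjugate, the formula
$$Tf(w)=\big(f_1^*(w),f_2^*(-w)\big)$$
defines a duality of $\mathcal S(R^n,\{0\},R^2_+)$ onto itself that is not of the form (10). Fenchel's duality theorem gives equality in (4) for $\lambda=(\tfrac12,\tfrac12)$. So in Theorem 3.3 it is not enough, in general, to assume (4) for a single weight.

**Remark 3.2** Definition 3.1 allows $Tf$ to depend on derivatives of any order, or on all the values of $f$ at once. Under the hypotheses of Theorem 3.3, each value of $Tf$ in fact depends on a single value of $f$. Our results do not cover kernels that are merely higher-order $K$-$F$ convex in the sense of [6, 8], or kernels without the growth (1).
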